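# Exact Models with Essentially Unconstrained Duals for Strongly Convex Elementary Functions on Compact Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be given on a compact convex set by a nonsingular formula in the arithmetic operations, $\exp$ and $\log$, and let its Hessian be positive definite there. We prove that $f$ is exactly the optimal value function of a linearly constrained program assembled from four fixed convex functions of one or two variables. The dual of this program is explicit and essentially unconstrained. It follows that $f$ has an exact representation by exponential cones. Nonsingularity cannot be omitted: $(e^x-1)/x$ on $[0,1]$ and the logarithmic mean have no such representation, even when arbitrary convex semialgebraic constraints are also allowed.

**Key Words:** Convex Programming, Duality, Exponential Cone, Extended Formulations

## 1. Introduction

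Ben-Tal, Barzilai and Charnes [2] studied the programs

$$\text{(P)}\qquad \inf\{f(x): Ax=b\}$$

with $f$ essentially smooth and strictly convex. Under an orthogonality condition, they showed that solving the dual amounts to finding a critical point. To write the dual down one needs the conjugate of $f$. In their examples $f$ is a sum of powers, logarithms and entropy terms, so the conjugate can be found by hand. This suggests a question: how much of convex programming can be reached from a few such terms by adding variables and linear equations?

Today the question is usually posed for cones [3]. For algebraic data there are general answers. Helton and Nie [11] proved that compact convex semialgebraic sets with smooth, positively curved boundary are semidefinite representable. Scheiderer [16] showed that second-order cones suffice, even for Nash-smooth boundaries.

For data involving $\exp$ and $\log$ one uses the exponential cone. Here there are composition rules and individual constructions [6], [10], and there are approximations [8], but to our knowledge no corresponding theorem. The obstruction of Saunderson [15] depends on chains of faces and says nothing about functions of one variable.

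We prove two results.

(i) Suppose that $f$ is defined on a compact convex set by a nonsingular system of equations in polynomials and logarithms, and has a positive definite Hessian there. Then $f$ is exactly the value function of a program in the class of [2], built from four fixed functions with explicit conjugates (Theorem 5.5). The intermediate expressions in the formula for $f$ need not be convex or concave. This gives the analogue of the Helton–Nie theorem for the exponential cone, and the algebraic case recovers Scheiderer's theorem on positively curved sets (Corollary 5.7).

(ii) A removable singularity in the formula can make every exact representation impossible, even if arbitrary convex semialgebraic constraints are allowed alongside exponential cones (Theorem 6.3). For a natural class of strongly convex functions of one variable, the two results give a necessary and sufficient condition (Corollary 6.4).

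We give no bound on the size of the representations, and (i) does not cover unbounded domains or singular Hessians.

## 2. Elementary Functions and Their Models

A *body* is a compact convex set $K\subset R^n$ with nonempty interior. A function on $K$ is *smooth* if it is the restriction of a $C^\infty$ function. We write $\|u\|_k$ for the largest absolute value on $K$ of its derivatives of order at most $k$.

**Definition 2.1.** Let

$$F(x,z)=P(x,z)+\sum_{j\in J}e_j\log z_j, \tag{2.1}$$

where $P:R^{n+m}\to R^r$ is polynomial and $e_j\in R^r$. Let $z:K\to R^m$ be smooth, with $z_j>0$ for $j\in J$. Suppose that for every $x\in K$ we have $F(x,z(x))=0$ and the Jacobian $F_z(x,z(x))$ has rank $m$. Then the components of $z$ are *elementary on $K$*. If $J=\emptyset$, they are *algebraic on $K$*.

Any formula in real constants, arithmetic operations, $\exp$, $\log$ and real powers defines an elementary function, provided that throughout $K$ its denominators are nonzero and the arguments of logarithms and bases of real powers are positive. To see this, give each intermediate result its own variable; the resulting system is triangular. Smooth semialgebraic (Nash) functions on a neighborhood of $K$ are algebraic on $K$, by the Artin–Mazur theorem [5, §8.4].

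We use the following four functions, each equal to $+\infty$ outside the indicated set:

$$
\begin{aligned}
g_1(t)&=|t|^3, & g_3(u,v)&=u\log\frac uv-u+\frac1v\quad(u\ge0,\ v>0),\\
g_2(t)&=1/t\quad(t>0),\qquad & g_4(u,v)&=-2\sqrt{v-e^u}\quad(v\ge e^u).
\end{aligned}
$$

Thus $g_2$ is a cost of the type in Example 1 of [2], and $g_3$ combines it with the information term of Example 2 of [2]. Direct computation gives

$$g_1^*(p)=2(|p|/3)^{3/2},\quad g_2^*(p)=-2\sqrt{-p},\quad g_3^*(p,q)=g_4(p,-q),\quad g_4^*(p,q)=g_3(p,-q). \tag{2.2}$$

All four are *Legendre* functions: closed, essentially smooth, and strictly convex on the interior of the domain. This is checked directly for $g_1,g_2,g_3$, and follows for $g_4$ by conjugacy [13, §26].

**Definition 2.2.** A *model* of $f$ on $K$ is an identity

$$f(x)=\min\{\Phi(s): Bs=d,\ \pi(s)=x\},\qquad x\in K, \tag{2.3}$$

where $\pi$ is affine, the minimum is attained in $\operatorname{int}\operatorname{dom}\Phi$, and

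$$\Phi(s)=a_0+\sum_i\big(\langle a_i,s_i\rangle+c_i\gamma_i(s_i)\big),\qquad c_i>0,\quad \gamma_i\in\{g_1,\dots,g_4\}.$$

The sum is finite, and the blocks $s_i$, of one or two coordinates each, partition $s$.

### The Dual of a Model

For any linear system $Hs=h$, the dual of $\min\{\Phi(s):Hs=h\}$ is

$$\sup_y\Big\{a_0+\langle h,y\rangle-\sum_i c_i\,\gamma_i^*\Big(\frac{(H^Ty)_i-a_i}{c_i}\Big)\Big\}, \tag{2.4}$$

which is explicit by (2.2). Suppose the primal minimum is attained in $\operatorname{int}\operatorname{dom}\Phi$. By [2, Theorems 4.4, 5.1, 5.2], the supremum (2.4) is then attained and equals the minimum. Moreover (2.4) is *essentially unconstrained*: its solutions are precisely the critical points in the interior of its domain.

### Conic Representations

The exponential cone is

$$\mathcal E=\{(r,s,t):s>0,\ se^{r/s}\le t\}\cup\{(r,0,t):r\le0\le t\}.$$

We call $f$ *representable on $K$* if

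$$f(x)=\min\{\tau:(x,\tau,\xi)\in S,\ \xi\in\mathcal E^l\},\qquad x\in K, \tag{2.5}$$

for some $l$ and some polyhedron $S$. We call $f$ *weakly representable* if (2.5) holds with a convex semialgebraic set $S$. Further auxiliary variables add nothing, since they can be projected out of $S$.

The inequality $u\log(u/v)\le\tau$ means $(-\tau,u,v)\in\mathcal E$. Also, for $0<\alpha<1$,

$$-a^\alpha b^{1-\alpha}=\min_{u\ge0}\{\alpha u\log(u/a)+(1-\alpha)u\log(u/b)-u\}.$$

Hence power cones and second-order cones can be expressed through $\mathcal E$ (see [6]), and so can the epigraphs of $g_1,\dots,g_4$. A function with a model is therefore representable. Weak representability includes all finite formulations with linear, second-order, semidefinite, power and exponential cones.

## 3. Examples of Convex Functions Given by Formulas

**Example 1: A binary channel.** Let $h(x)=-x\log x-(1-x)\log(1-x)$ and $0<\epsilon<\frac12$. Put $y=\epsilon+(1-2\epsilon)x$ and

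$$f(x)=\lambda h(y)-h(x),\qquad 1<\lambda<(1-2\epsilon)^{-2}.$$

Since $y(1-y)\ge x(1-x)$,

$$f''(x)=\frac1{x(1-x)}-\frac{\lambda(1-2\epsilon)^2}{y(1-y)}>0\qquad(0<x<1).$$

Here a convex term outweighs a concave one, which composition rules do not detect.

**Example 2: Gaussian information.** For positive definite $X$, let $f(X)=\log\det(I+X)-\log\det X$. In an eigenbasis of $X$, the second derivative in a symmetric direction $H\neq0$ is

$$\sum_{i,j}H_{ij}^2\Big(\frac1{\lambda_i\lambda_j}-\frac1{(1+\lambda_i)(1+\lambda_j)}\Big)>0.$$

**Example 3: The uniform distribution.** Its moment generating function

$$f(x)=\frac{e^x-1}{x}=\int_0^1e^{sx}\,ds$$

is entire, and $f''>0$.

**Example 4: The logarithmic mean.** The mean $(a-b)/(\log a-\log b)$ is concave. Restricting its negative to a line gives

$$f(x)=-\frac{x}{\log(1+x)}=-\int_0^1(1+x)^s\,ds,$$

which is analytic with $f''>0$ for $x>-1$.

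## 4. A Cone of Bregman Kernels

A *kernel* is a smooth function on $K\times K$. For smooth $u$ put

$$\delta u=u(x)-u(y),\qquad [u]=(\delta u)^2,\qquad q=\sum_i[x_i]=|x-y|^2.$$

For a smooth map $u$ into an open set on which $g$ is smooth, put

$$D_g(u)=g(u(x))-g(u(y))-\langle\nabla g(u(y)),\delta u\rangle .$$

When $u$ is the identity we write $D_g$.

Let $\mathcal C(K)$ consist of the finite nonnegative combinations of the kernels $D_{g_i}(u)$, $i=1,\dots,4$. Here $u$ is any smooth map into $\operatorname{int}\operatorname{dom}g_i$, and we require $u>0$ when $i=1$. No closure is taken. Write $H\preceq H'$ if $H'-H\in\mathcal C(K)$. Such inequalities can be *pulled back*: one that holds on a body $K'$ remains true after substituting a smooth map $K\to K'$ in both arguments.

The next lemma is a variant of the factorization principle for lifts [9]. Computing with the differences $\delta u$ follows Scheiderer's tensor method [16].

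**Lemma 4.1.** *If $f$ is smooth, $\nabla^2f$ is positive definite on $K$, and $D_f\succeq0$, then $f$ has a model on $K$.*

*Proof.* By assumption $D_f=D_G(u)$, where $G(s)=\sum c_i\gamma_i(s_i)$ and $u$ maps $K$ into $\operatorname{int}\operatorname{dom}G$. Let $L$ be the affine hull of the graph of $u$. For $y\in K$ define the affine function

$$a_y(x,s)=f(y)+\langle\nabla f(y),x-y\rangle-G(u(y))-\langle\nabla G(u(y)),s-u(y)\rangle .$$

The assumption says that $a_y(x,u(x))=f(x)-G(u(x))$. Hence all the $a_y$ agree on $L$.

If $(h,0)$ is parallel to $L$, it follows that $\langle\nabla f(y),h\rangle$ is independent of $y$, so $h=0$. Thus $L=\{(x,s):Bs=d,\ \pi(s)=x\}$ for suitable $B,d,\pi$. The common value of the $a_y$ on $L$ is then an affine function $a(s)$.

Put $\Phi=G+a$. The gradient inequality for the Legendre function $G$ gives

$$\Phi(s)\ge f(y)+\langle\nabla f(y),\pi(s)-y\rangle\qquad(Bs=d,\ y\in K), \tag{4.1}$$

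with equality exactly when $s=u(y)$. Taking $y=\pi(s)$ proves (2.3). □

For $Q\in\mathcal C(K)$ define, with $+\infty$ allowed,

$$|H|_Q=\inf\{M\ge0:\pm H\preceq MQ\},\qquad N_Q(u)=|[u]|_Q^{1/2},\qquad N_Q^+(u)=\|u\|_0+N_Q(u).$$

We omit the subscript when $Q=q$.

**Lemma 4.2.** *For every smooth $u$ we have $[u]\succeq0$. The functions with $N_Q<\infty$ form an algebra on which $N_Q$ is a seminorm. On this algebra $|\delta u\,\delta v|_Q\le N_Q(u)N_Q(v)$ and, with absolute constants $\kappa,\kappa'$,*

$$N_Q(uv)\le\kappa\big(\|u\|_0N_Q(v)+\|v\|_0N_Q(u)\big), \tag{4.2}$$

$$|w(y)\,\delta u\,\delta v|_Q\le\kappa'N_Q^+(u)N_Q^+(v)N_Q^+(w). \tag{4.3}$$

*Proof.* Consider the symmetric trilinear expression

$$T(u,v,w)=\delta u\,\delta v\,\delta w+u(y)\delta v\,\delta w+v(y)\delta u\,\delta w+w(y)\delta u\,\delta v .$$

Since $\delta(uv)=\delta u\,\delta v+u(y)\delta v+v(y)\delta u$,

$$w(y)\,\delta u\,\delta v=T(u,v,w)-\delta(uv)\,\delta w. \tag{4.4}$$

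For $M>\|u\|_0$ we have

$$0\preceq D_{g_1}(M\pm u)=3M[u]\pm T(u,u,u).$$

Adding the two signs gives $[u]\succeq0$. Consequently $\pm2\delta u\,\delta v\preceq t[u]+t^{-1}[v]$ for $t>0$. This yields the triangle inequality for $N_Q$ and the bound on $\delta u\,\delta v$.

By polarization, $24\,T(u,v,w)$ is a signed sum of the four kernels $T(z,z,z)$ with $z=u\pm v\pm w$. If $\|u\|_0,\|v\|_0,\|w\|_0\le\eta$, taking $M=4\eta$ gives

$$\pm T(u,v,w)\preceq2\eta\,([u]+[v]+[w]). \tag{4.5}$$

Next, for $s>0$,

$$D_{g_2}(s)=-s(y)^{-1}\,\delta s\;\delta(1/s). \tag{4.6}$$

Suppose $(1+u)(1+v)=1$ and $\|u\|_0,\|v\|_0\le\frac1{16}$. Using (4.4) and $uv=-u-v$,

$$0\preceq D_{g_2}(1+u)=-2\delta u\,\delta v-[v]-T(u,v,v).$$

Hence $[v]\preceq2[u]+\frac12[v]+\frac18([u]+2[v])$, and so $[v]\preceq9[u]$. By symmetry $[u]\preceq9[v]$.

We pass from reciprocals to squares as in Hua's identity. Let $\|u\|_0\le\frac1{17}$, $v_\pm=(1\pm u)^{-1}-1$ and $w=\frac12(v_++v_-)$. Then $(1-u^2)(1+w)=1$, so

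$$[u^2]\preceq9[w]\preceq\tfrac92([v_+]+[v_-])\preceq81[u].$$

By scaling, $[u^2]\preceq\kappa^2[u]$ for $\|u\|_0\le1$, with $\kappa=153$. Writing $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, we get

$$[uv]\preceq\kappa^2([u]+[v])\qquad(\|u\|_0,\|v\|_0\le1).$$

Scaling $u$ and $v$ separately proves (4.2).

Finally, let $u,v,w$ have $N_Q^+<1$. Then (4.4), (4.5) and the last inequality bound the left side of (4.3) by $6+\kappa^2+\frac12$. Homogeneity proves (4.3). □

The next result converts smallness of derivatives into smallness in the order $\preceq$. The passage from an inequality like (4.2) to a smooth functional calculus is familiar from differential Banach algebras [4].

**Proposition 4.3.** *There are $k$ and $c$, depending only on $K$, such that*

$$N(p)\le c\|p\|_k,\qquad |G|\le c\|G\|_k \tag{4.7}$$

*for every polynomial $p$ and every polynomial kernel $G$ that vanishes, with its first derivatives, on the diagonal.*

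*Proof.* Take a cube $Z$ with $K$ in its interior. Let $T_j$ be the Chebyshev polynomials in one coordinate, scaled to $Z$. They are bounded by $1$ and satisfy

$$T_{2j}=2T_j^2-1,\qquad T_{2j+1}=2T_jT_{j+1}-T_1 .$$

By (4.2), $\mu_i=\max_{j\le2^i}N(T_j)$ satisfies $\mu_{i+1}\le(4\kappa+1)\mu_i$. So $N(T_j)$ grows at most polynomially in $j$. By (4.2) again, the same holds for the products $T_\alpha=\prod_iT_{\alpha_i}(x_i)$.

The Chebyshev coefficients of $p$ are $O\big((1+|\alpha|)^{-l}\|p\|_{C^l(Z)}\big)$ for every $l$. Hence $N(p)\le c\|p\|_{C^l(Z)}$ for some $l$.

Extend $N$ from the polynomials by continuity to a seminorm $\tilde N$ on $C^\infty(Z)$. Inequality (4.2) persists, with the sup norms still taken on $K$. If $u$ vanishes near $K$, then $u=u\theta$ for a smooth $\theta$ vanishing on $K$, and (4.2) gives $\tilde N(u)=0$.

If $u$ only vanishes on $K$, fix $x_0\in\operatorname{int}K$. Then $u$ is the limit, as $\lambda\uparrow1$, of the functions $u(x_0+\lambda(x-x_0))$, which vanish near $K$. Thus $\tilde N(u)$ depends only on $u|_K$. A body has an extension operator that is bounded in every $C^l$ norm [17, Ch. VI], and the first estimate follows.

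For the second, write $G=\sum_i\delta x_i\,r_i$, where

$$r_i(x,y)=\int_0^1(\partial_{x_i}G)(y+t(x-y),y)\,dt .$$

Then $r_i(y,y)=0$ and $\|r_i\|_l\le c_l\|G\|_{l+1}$. It suffices to bound the seminorm

$$\sigma(r)=\big|\,\delta x_i\,(r(x,y)-r(y,y))\,\big|$$

on polynomials $r$ by a $C^l(K\times K)$ norm. By (4.3) and the first estimate,

$$\sigma(v(x)w(y))\le c\|v\|_k\|w\|_k. \tag{4.8}$$

As before, Chebyshev expansion extends $\sigma$ continuously to $C^\infty(Z\times Z)$, and (4.8) persists for smooth $v,w$.

If $r$ vanishes near $K\times K$, then

$$r=r\,(1-\theta(x))+r\,\theta(x)(1-\theta(y))$$

for a suitable cutoff $\theta$ equal to $1$ on $K$. Approximating $r$ on the right by polynomials and using (4.8) gives $\sigma(r)=0$. The dilation and extension argument, applied to $K\times K$, finishes the proof. □

**Definition 4.4.** A smooth function $u$ is *tame* if, for every $l$, the quantity $\|u-p\|_l+N(u-p)$ can be made arbitrarily small with $p$ a polynomial. A kernel $H$ is *tame* if the same is true of $\|H-G\|_l+|H-G|$, with $G$ as in Proposition 4.3.

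Both classes are vector spaces, closed under the kind of approximation that defines them. They have three further properties.

(a) *The estimates (4.7) hold for tame functions and kernels.* This follows by passing to the limit.

(b) *Products and compositions of tame functions are tame.* Products are covered by (4.2). Let $g$ be tame on $K'$, and let $w:K\to K'$ have tame components. If $N(g-p)<\varepsilon$, pulling back gives $[(g-p)\circ w]\preceq\varepsilon^2\sum_j[w_j]$. Since $p\circ w$ is tame, so is $g\circ w$.

(c) *If $a,b,u,v$ are tame, so is the kernel $a(x)b(y)\,\delta u\,\delta v$.* It equals $b(y)\delta(au)\delta v-(bu)(y)\,\delta a\,\delta v$, and (4.3) allows us to approximate each function by a polynomial.

## 5. Existence of Models

We first show that tameness survives the solution of nonsingular equations and the taking of logarithms.

**Lemma 5.1.** *Let $z:K\to R^m$ be smooth. Let $F$ have tame components on a box containing the graph of $z$ in its interior. If $F(x,z(x))=0$ and $F_z$ has rank $m$ along the graph, then the components of $z$ are tame.*

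*Proof.* Put $K'=K\times[-1,1]^m$, and let $l$ be at least the index $k$ of Proposition 4.3 for $K'$. Along the graph put $F_z^+=(F_z^TF_z)^{-1}F_z^T$. For small $\rho>0$ choose a polynomial map $p$ and a polynomial matrix $W$ with

$$\|p-z\|_l\le\rho^2,\qquad\|W-F_z^+\|_l\le\rho .$$

Set $\bar\zeta=(z-p)/\rho$ and

$$E(x,\zeta)=\zeta-\rho^{-1}W(x)F(x,p(x)+\rho\zeta),\qquad(x,\zeta)\in K'.$$

By (b), $E$ has tame components. Taylor's formula about $z(x)$ gives

$$E=\bar\zeta+(I-WF_z)(\zeta-\bar\zeta)+O(\rho)=O(\rho)\quad\text{in }C^l(K').$$

By (a), for small $\rho$ we have on $K'$

$$\sum_j[E_j]\preceq\tfrac12\Big(\sum_i[x_i]+\sum_j[\zeta_j]\Big).$$

Pull this back by $x\mapsto(x,\bar\zeta(x))$. Since $E(x,\bar\zeta(x))=\bar\zeta(x)$, we obtain $\sum_j[\bar\zeta_j]\preceq q$. Hence $N(z_j-p_j)\le\rho$. □

In particular, $1/t$ and $t^{1/m}$ are tame on compact subintervals of $(0,\infty)$. Pulling back shows that $N_Q(1/v)<\infty$ whenever $v>0$ and $N_Q(v)<\infty$.

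For smooth $r>0$ put

$$\omega(r)=D_{-\log}(r)=\frac{r(x)}{r(y)}-1-\log\frac{r(x)}{r(y)} .$$

The next lemma is the only place where $g_3$ and $g_4$ are needed.

**Lemma 5.2.** *If $t>0$ and $b$ are tame, then so are the function $\log t$ and the kernel $b(y)\,\omega(t)$.*

*Proof.* We first show that, if $r>0$ and $v$ have finite $N_Q$, then

$$|v(x)\omega(r)|_Q,\ \ |v(y)\omega(r)|_Q\ \le\ \|v\|_0\,N_Q(r)\,N_Q(1/r). \tag{5.1}$$

Let $a>0$ have finite $N_Q$. For $\varepsilon>0$, direct computation gives

$$
\begin{aligned}
\varepsilon D_{g_3}(a/\varepsilon,\ ar/\varepsilon)&=a(x)\,\omega(r)+\varepsilon^2D_{g_2}(ar),\\
\varepsilon D_{g_4}(\log r,\ r+\varepsilon^2r^2/a^2)&=a(y)\,\omega(r)+\varepsilon^2\,(a/r)(y)\,[r/a].
\end{aligned}
$$

The coefficients of $\varepsilon^2$ have finite $|\cdot|_Q$, by (4.3) and (4.6). Hence $a(x)\omega(r)\succeq-\varepsilon Q$ and $a(y)\omega(r)\succeq-\varepsilon Q$ for every $\varepsilon>0$.

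Applying this with $a=1$ and with $1/r$ in place of $r$ gives

$$\omega(r)=-\delta r\,\delta(1/r)-\omega(1/r)\preceq\big(N_Q(r)N_Q(1/r)+\varepsilon\big)Q .$$

Applying it with $a=M\mp v$, where $M>\|v\|_0$, gives $\pm v(x)\omega(r)\preceq M\omega(r)+\varepsilon Q$, and likewise for $v(y)$. This proves (5.1).

Now let $r=t^{1/m}$, with $m$ a large integer. The functions $r-1$ and $1/r-1$ are tame and are $O(1/m)$ in every $C^l$ norm. By (a), both have $N^+=O(1/m)$.

The function $v=m(r-1)-\log t$ tends to $0$ in every $C^l$ norm, and

$$\delta v=m\,(1-1/r(y))\,\delta r+m\,\omega(r).$$

Multiplying by $\delta v$,

$$[v]=m\,(1-1/r(y))\,\delta(r-1)\,\delta v+m\,(v(x)-v(y))\,\omega(r).$$

Take $Q=q+[v]$, so that $N_Q\le N$ and $N_Q(v)\le1$. By (4.3) and (5.1), $[v]\preceq(c/m)(q+[v])$ with $c$ independent of $m$. Thus $N(v)\to0$, and $\log t$ is tame.

Finally, put $\varrho=r(x)/r(y)$. Then

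$$\omega(t)-m\,\omega(r)=\varrho^m-1-m(\varrho-1).$$

This is a polynomial in $\varrho$ times $(\varrho-1)^2=[r]/r(y)^2$, so its product with $b(y)$ is tame by (c). The remainder $m\,b(y)\omega(r)$ tends to $0$ in every $C^l$ norm, and also in $|\cdot|$ by (5.1). □

**Proposition 5.3.** *If $f$ is elementary on $K$, then $D_f$ is tame.*

*Proof.* Let $f$ be a component of $z$, as in Definition 2.1. By Lemma 5.2, $F$ is tame on a suitable box. By Lemma 5.1, $z$ is tame.

Put $w(x)=(x,z(x))$. Since $F\circ w=0$,

$$0=D_{F\circ w}=D_F(w)+F_z(w(y))\,D_z .$$

Therefore

$$D_z=-F_z^+(y)\Big(D_P(w)-\sum_{j\in J}e_j\,\omega(z_j)\Big).$$

The entries of $F_z^+$ are tame by (b). By Taylor's formula, each component of $D_P(w)$ is a finite sum of kernels $a(x)b(y)\delta w_i\,\delta w_j$, with $a,b$ polynomials in $w$. Now apply (c) and Lemma 5.2. □

**Lemma 5.4.** *Let $h$ be smooth, with positive definite Hessian on $K$. For every $l$, $h$ is a limit in $C^l(K)$ of smooth functions whose Bregman kernels are tame and belong to $\mathcal C(K)$.*

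*Proof.* Given affine functions $\ell_1,\dots,\ell_m$ and $\varepsilon>0$, put

$$\varphi(x)=\min_{t>\max_j\ell_j(x)}\Big\{t+\varepsilon^2\sum_j\frac1{t-\ell_j(x)}\Big\}.$$

Then $0\le\varphi-\max_j\ell_j\le(m+1)\varepsilon$. The minimizer $t(x)$, the functions $v_j=1/(t-\ell_j)>0$ and $\varphi$ solve the nonsingular system

$$v_j(t-\ell_j)=1,\qquad\varepsilon^2\sum_jv_j^2=1,\qquad\varphi=t+\varepsilon^2\sum_jv_j .$$

So $\varphi$ is smooth on $R^n$ and algebraic on $K$, and $D_\varphi$ is tame. From $\nabla\varphi=\varepsilon^2\sum_jv_j^2\nabla\ell_j$ we get

$$D_\varphi=\varepsilon^2\sum_jD_{g_2}(t-\ell_j)\succeq0.$$

Translates of $\varphi$ have the same form.

A smooth extension of $h$ is convex on a compact convex neighborhood of $K$, so it is a uniform limit there of such functions $\varphi$. Choose a mollifier $\theta\ge0$ of small support with $h*\theta$ close to $h$ in $C^l(K)$. Next choose $\varphi$ with $\varphi*\theta$ close to $h*\theta$ in $C^l(K)$. The Riemann sums for $\varphi*\theta$ converge in $C^l(K)$, and they are nonnegative combinations of translates of $\varphi$. □

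**Theorem 5.5.** *Let $f$ be elementary on a body $K$, with $\nabla^2f$ positive definite at every point of $K$. Then $f$ has a model on $K$. If $f$ is algebraic on $K$, there is a model using only $|t|^3$ and $1/t$.*

*Proof.* Choose $\varepsilon>0$ so that $h=f-\varepsilon|x|^2$ still has a positive definite Hessian. By Proposition 5.3, $D_h$ is tame. By Lemma 5.4 and (a), there is $h_1$ with $D_{h_1}\succeq0$ and

$$|D_h-D_{h_1}|\le c\,\|D_h-D_{h_1}\|_k<\varepsilon .$$

Hence

$$D_f=D_{h_1}+(\varepsilon q+D_h-D_{h_1})\succeq0,$$

and Lemma 4.1 applies.

If $f$ is algebraic, Lemma 5.2 is not used, and the whole argument holds for the cone generated by $g_1$ and $g_2$ alone. □

One model serves all the constraint systems of (P) whose solutions lie in $K$.

**Corollary 5.6.** *Let $f$ be as in Theorem 5.5, with the model constructed above. Let $\bar x\in K$ satisfy the optimality conditions $A\bar x=b$ and $\nabla f(\bar x)\perp\ker A$. Then*

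$$\min\{\Phi(s):Bs=d,\ A\pi(s)=b\}$$

*has value $f(\bar x)$ and a unique solution $\bar s$, and $\pi(\bar s)=\bar x$. Its dual (2.4) is essentially unconstrained and attains the same value.*

*Proof.* Take $y=\bar x$ in (4.1). For feasible $s$ this gives $\Phi(s)\ge f(\bar x)$, with equality exactly at the interior point $u(\bar x)$. The statement about the dual follows from Section 2. □

**Corollary 5.7.** *(i) Every $f$ as in Theorem 5.5 is representable on $K$.*

*(ii) Let $X$ be a body that, near each boundary point and in suitable affine coordinates, coincides with the epigraph of an elementary function with positive definite Hessian. Then $X$ is an affine image of an affine section of some $\mathcal E^l$. If these functions are algebraic, second-order cones suffice.*

*Proof.* Part (i) follows from Section 2. For (ii) we localize as in [11]. Cover the boundary of $X$ by finitely many subsets of $X$ of the form

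$$\{(x,\tau):x\in K,\ f(x)\le\tau\le\tau_0\},$$

with $K$ a small box. Each has a conic representation by (i), and $X$ is the convex hull of their union. To represent this hull, homogenize the representations with weights $\lambda_i\ge0$, $\sum\lambda_i=1$, and add them. A piece with $\lambda_i=0$ contributes only $0$, because it is bounded. The last assertion holds because $|t|^3$ and $1/t$ are second-order cone representable [3]. □

Conversely, a weakly representable function is definable in the real exponential field. By [18] and [12], it is therefore elementary near every point outside a set of lower dimension. The next section shows that such an exceptional set can decide whether a representation exists.

## 6. An Obstruction to Representability

The field $R_{\exp}=(R,+,\cdot,<,\exp)$ is o-minimal [18]. We use the following standard consequences [7], with real parameters allowed in definitions. A definable family of nonempty sets has a definable selection. A definable function is constant or strictly monotone on some interval $(0,\varepsilon)$. The germs at $0^+$ of definable functions form an ordered field $\mathcal H$, closed under $\exp$ and differentiation.

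By a *derivation* we mean an $R$-linear map $\Delta:\mathcal H\to\mathcal H$ obeying the product rule. It need not obey the chain rule for $\exp$. Its defect

$$c(u)=e^{-u}\Delta(e^u)-\Delta u$$

is additive in $u$ and vanishes on constants. The following fact is contained in Ax's proof of the functional Schanuel theorem [1], and we recall the argument.

**Lemma 6.1.** *Let $u_1,\dots,u_p\in\mathcal H$ be linearly independent over $\mathbb Q$ modulo constants. Then there is a derivation with $\Delta x=0$ and with any prescribed real values $c(u_1),\dots,c(u_p)$.*

*Proof.* Derivations correspond to $\mathcal H$-linear functionals on the Kähler differentials $\Omega_{\mathcal H/R}$. We must show that $dx$ and the forms $\alpha_i=e^{-u_i}d(e^{u_i})-du_i$ are independent over $\mathcal H$. The derivation $d/dx$ annihilates the $\alpha_i$ but not $dx$, so it suffices to consider the $\alpha_i$.

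The Lie derivative $a\,db\mapsto a'db+a\,db'$ annihilates each $\alpha_i$. Hence a shortest relation among them, with one coefficient equal to $1$, has real coefficients. Write these as integer combinations of $\mathbb Q$-independent reals $\beta_j$. The relation becomes

$$\sum_j\beta_j\,dV_j/V_j=dU,\qquad V_j=\exp\Big(\sum_in_{ij}u_i\Big),$$

with $U\in\mathcal H$ and integers $n_{ij}$ not all zero. By [14, Proposition 4], such a relation forces every $V_j$ to be algebraic over $R$, hence constant. This contradicts the hypothesis. □

**Lemma 6.2.** *Let $S$ be semialgebraic, and let $w,\nu$ be vectors over $\mathcal H$. Suppose that $w(x)$ minimizes $\langle\nu(x),\cdot\rangle$ on $S$ for small $x>0$. Then $\langle\nu,\Delta w\rangle=0$ for every derivation $\Delta$.*

*Proof.* The set $\mathcal N$ of pairs $(w_0,\nu_0)$ such that $w_0$ minimizes $\langle\nu_0,\cdot\rangle$ on $S$ is semialgebraic. Let $V$ be the irreducible real variety defined by all polynomial relations among the germs $(w,\nu)$.

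The set $V\cap\mathcal N$ contains an initial arc of $(w,\nu)$, so it is Zariski dense in $V$. Being semialgebraic, it contains a nonempty open subset $O$ of the regular locus of $V$.

Along a smooth curve in $O$ through $(w_0,\nu_0)$, the function $\langle\nu_0,w\rangle$ has a minimum at that point. So the form $\langle\nu,dw\rangle$ vanishes on $O$. It is therefore zero as a differential of the function field $R(V)=R(w,\nu)$, which proves the assertion. □

For the rest of this section, $K$ is a compact interval and $s_1,\dots,s_m$ are rational functions without poles in $K$. For each $j$, either

$$\theta_j=e^{s_j},\ \ u_j=s_j,\qquad\text{or}\qquad s_j>0\text{ on }K,\ \ \theta_j=u_j=\log s_j .$$

We assume that the $u_j$ are linearly independent over $\mathbb Q$ modulo constants.

**Theorem 6.3.** *Let $f$ be convex and continuously differentiable on $K$. Suppose that $f(x)=\Psi(x,\theta_1(x),\dots,\theta_m(x))$ at all but finitely many points, with $\Psi$ rational. If $f$ is weakly representable on $K$, then each of the functions*

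$$\frac{\partial\Psi}{\partial\theta_j}(x,\theta(x))$$

*is bounded on the part of $K$ where it is defined.*

*Proof.* It suffices to prove boundedness on each side of each exceptional point. After an affine change of variable, we consider $x\downarrow0$ with $[0,1]\subset K$. Take a representation (2.5), and include the condition $x\in K$ in $S$.

*Multipliers.* Choose a point in the relative interior of the set of all feasible $(x,\tau,\xi)$. If its block $\xi_i$ lies in a proper face of $\mathcal E$, then that block lies in the same face at every feasible point. Such a face has dimension at most two, so it is polyhedral. We may then absorb this constraint into $S$ and project out $\xi_i$. Thus we may assume that some point of $S$ has $\xi\in\operatorname{int}\mathcal E^l$.

For $y\in K$, the function $\tau-f(y)-f'(y)(x-y)$ has minimum $0$ on the feasible set. By Slater's theorem there are $\eta_i(y)$ in the dual cone $\mathcal E^*$ such that

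$$\tau-f(y)-f'(y)(x-y)-\sum_i\langle\eta_i(y),\xi_i\rangle\ge0\qquad\text{on }S. \tag{6.1}$$

The function $f$ is definable, so we can choose $\eta(y)$ and optimal points $w(x)=(x,f(x),\xi(x))$ definably. Then (6.1) gives

$$0\le\langle\eta_i(y),\xi_i(x)\rangle\le D_f(x,y). \tag{6.2}$$

In particular $\langle\eta_i(x),\xi_i(x)\rangle=0$, and $w(x)$ minimizes the linear form $(-f'(x),1,-\eta(x))$ on $S$. By Lemma 6.2, every derivation with $\Delta x=0$ satisfies

$$\Delta f=\sum_i\langle\eta_i,\Delta\xi_i\rangle. \tag{6.3}$$

*The terms of (6.3).* A term with $\eta_i=0$ vanishes. Suppose next that $\xi_i=(r,0,t)$ as a germ. The products $\eta_{i1}r$ and $\eta_{i3}t$ are nonnegative and have sum zero. Since $\mathcal H$ is a field, each has a zero factor, and the term vanishes again.

In the remaining case $\xi_i$ lies on the curved part of the boundary of $\mathcal E$, and $\eta_i$ is normal to it:

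$$\xi_i=a_i\,(v_i,1,e^{v_i}),\qquad\eta_i=b_i\,(-1,\ v_i-1,\ e^{-v_i}),\qquad a_i,b_i>0.$$

Then $\langle\eta_i,\Delta\xi_i\rangle=a_ib_i\,c(v_i)$, which is zero if $v_i$ is constant. Otherwise $v_i$ is strictly monotone on some interval $(0,\varepsilon)$, on which (6.2) reads

$$a_i(x)\,b_i(y)\,\big(e^{\delta v_i}-1-\delta v_i\big)\le\max_{K\times K}D_f .$$

Fix $y=\varepsilon/2$ and let $x\downarrow0$. The last factor on the left stays away from zero, so $a_i$ is bounded. Exchanging the roles of $x$ and $y$ shows that $b_i$ is bounded.

*Choice of the derivation.* Extend $u_1,\dots,u_m$ to a basis, modulo constants, of the $\mathbb Q$-span of all the $u_j$ and $v_i$. Fix $j$. By Lemma 6.1, choose $\Delta$ with $\Delta x=0$, with $c(u_j)=1$, and with $c=0$ on the other basis elements. All the $c(v_i)$ are then real constants, so $\Delta f$ is bounded by (6.3).

On the other hand, $\Delta$ annihilates all rational functions of $x$. Hence $\Delta\theta_i=0$ for $i\ne j$, while $\Delta\theta_j$ equals $\theta_j$ in the exponential case and $-1$ in the logarithmic case. Since

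$$\Delta f=\frac{\partial\Psi}{\partial\theta_j}\,\Delta\theta_j$$

and $\Delta\theta_j$ is bounded away from zero, the theorem follows. □

**Corollary 6.4.** *Let $r_0,\dots,r_m$ be rational functions. Suppose that $f=r_0+\sum_jr_j\theta_j$ extends smoothly to $K$, with $f''>0$. Then the following are equivalent:*

1. *no $r_j$ has a pole in $K$;*
2. *$f$ has a model on $K$;*
3. *$f$ is representable on $K$;*
4. *$f$ is weakly representable on $K$.*

*Proof.* Theorem 5.5 gives (1) ⇒ (2), and (2) ⇒ (3) ⇒ (4) follows from Section 2. If (4) holds, then $r_1,\dots,r_m$ are bounded by Theorem 6.3, and so is $r_0=f-\sum_j r_j\theta_j$. □

## 7. Examples 1–4 Revisited

**Example 1.** The formula is nonsingular on every compact subinterval of $(0,1)$. On each such interval $f$ has a model, and hence an exact exponential cone representation, for the whole stated range of $\lambda$.

**Example 2.** For matrices of any order, $f$ has a model on every body inside the positive definite cone. Only functions of one and two variables appear in it. By contrast, the cone of $4\times4$ positive semidefinite matrices has no lift to any finite product of three-dimensional cones [15].

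**Example 3.** Here $\theta_1=e^x$ and $r_1=-r_0=1/x$. By Corollary 6.4, $(e^x-1)/x$ is representable on a compact interval if and only if that interval does not contain $0$. If it contains $0$, adding semidefinite, power cone or other convex semialgebraic constraints does not help.

**Example 4.** Here $\theta_1=\log(1+x)$ and $\Psi=-x/\theta_1$, so

$$\frac{\partial\Psi}{\partial\theta_1}=\frac{x}{\log^2(1+x)}\sim\frac1x\qquad(x\to0).$$

Thus $f$ has a model on $[\varepsilon,1]$ for every $0<\varepsilon<1$, but is not weakly representable on $[0,1]$. In particular, the hypograph of the logarithmic mean has no finite formulation by linear, second-order, semidefinite, power and exponential cones.
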